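# Communication Learning in Arbitrary Connected Networks: Sharp Rates and a Critical Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well finite population learning can be guaranteed when the network is known only to be connected. The setting is the Gaussian information exchange game, in which $n$ agents truthfully relay tagged signals and choose when to act. Let $T$ be their patience, which is proportional to the reciprocal of the cost of one round of delay. We write the probability that a fixed minority share of the agents or more errs as $\exp(-cS)$, and find the worst-case exponent $S$ for large $T$ and $n\ge\sqrt T$. Over strongly connected networks and all equilibria, $S\sim\sqrt T$. Over connected undirected networks and all equilibria, $S$ remains of order $\sqrt T$ while $n$ is polynomial in $T$, but is asymptotic to an explicit multiple of $T$ once $n\ge T^{7+\log_2T}$. For equilibria with deterministic exit times we find the whole transition: if $n=T^{\beta\log_2T}$, then
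$$S=T^{\,1-\sqrt{(1/4-\beta)_+}+o(1)}.$$
Two-way communication thus squares the exponent of the learning rate, but only beyond a quasi-polynomial population size.

**Keywords:** Social networks, Bayesian communication, finite population learning, learning rates, strategic exit, phase transition.

## 1 Introduction

People who must make an irreversible choice usually consult their acquaintances first, and they stop listening once the choice is made. One person's decision to stop may cut others off from information that they were waiting for. How reliably a society decides therefore depends on its links and on a game of timing played along them. An outside observer seldom knows either in detail.

Acemoglu, Bimpikis and Ozdaglar (2014) formulate this game and show that a large society learns when most of its members are close to information hubs. Fan, Tong and Zeng (2012, 2015) bring the question to a fixed population. They say that $(\varepsilon,\bar\varepsilon,\delta)$-learning occurs if, except with probability $\delta$, fewer than $\bar\varepsilon n$ agents miss the state by more than $\varepsilon$. Their main conditions take as input the number of signals that each agent holds in equilibrium. The 2012 paper closes by asking for criteria and rates that cover large classes of networks, preferably through summary statistics.

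We take up that problem. What does connectedness alone guarantee? Does it matter whether links are reciprocal? How large must a society be before its long run rate describes it?

We keep the Gaussian model with truthful communication, assume that acting at once has a positive expected payoff, and fix $\bar\varepsilon<1/2$. Let $\rho$ and $\bar\rho$ be the precisions of the prior and of a signal. We write $\delta=\exp(-\varepsilon^2\bar\rho S/2)$, so that $S$ is roughly the size of a common sample that would give the same confidence. The cost of delay is summarized by a number $T$, which we call patience. The table gives the smallest possible $S$ as $T\to\infty$.

| Networks | Population | Equilibria | Worst-case $S$ |
|---|---|---|---|
| strongly connected | $n\ge\sqrt T$ | all | $(1+o(1))\sqrt T$ |
| connected, two-way | $\sqrt T\le n\le T^{O(1)}$ | all | $\Theta(\sqrt T)$ |
| connected, two-way | $n=T^{\beta\log_2T}$ | deterministic exit rounds | $T^{1-\sqrt{(1/4-\beta)_+}+o(1)}$ |
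| connected, two-way | $n\ge T^{7+\log_2T}$ | all | $(1+o(1))\min\{1,\bar\rho/\rho\}\,T$ |

Each entry consists of a guarantee for the whole class and a network that attains it. Nothing is assumed about degrees, diameter or expansion.

The gain from $\sqrt T$ to $T$ does not come from better informed individuals. In both classes a constant share of the agents may stop with about $\sqrt T$ signals. The gain comes from the independence of their mistakes. With two-way links, anyone who passes a signal to many people also hears from those people, and this makes it worthwhile to keep listening. Incentives therefore limit the number of poorly informed agents whom one signal can reach. For deterministic exit rounds we determine the logarithm of this number to leading order. The number is quasi-polynomial in $T$, and this is the source of the critical population.

We also obtain a summary statistic of the kind that Fan, Tong and Zeng request. It is computed from the sizes of balls and bounds every agent's information from below in every equilibrium. On sufficiently large vertex-transitive networks of bounded degree, it gives the rate of the worst equilibrium to first order.

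**Relation to Literature.** The closest work is Fan, Tong and Zeng (2012). Their sufficient condition rests on Markov's inequality, so it cannot certify an exponent much above the number of signals held by a typical agent. On a long cycle it certifies order $\sqrt T$, whereas the true order is $T$. Acemoglu, Bimpikis and Ozdaglar (2014) study the limit $n\to\infty$ for given preferences. Our bounds are joint in $n$ and $T$.

Several ideas that we use have a history. The royal family, a small group heard by everyone, is due to Bala and Goyal (1998). Comparing an agent's payoff with her neighbor's is the imitation principle of that paper and of Gale and Kariv (2003). Golub and Jackson (2010) and Mossel, Sly and Tamuz (2015) show in other models that societies learn when no small group is too influential. They impose this through conditions on the network, while we derive it from incentives. Our bound on the reach of a signal plays the role of Stone's (1977) bound on the number of points that share a nearest neighbor. Dasaratha and He (2019) also measure social learning by an equivalent number of signals.

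Hann-Caruthers, Pan and Tamuz (2024) study endogenous timing when only actions are observed, and find that even patient agents fail to learn on a line. Rospuskova, Tamuz and Zhang (2026) let agents share signals within an exogenous radius and study coordination. Huang, Strack and Tamuz (2024) and Brandl (2025) bound rates uniformly over networks, but theirs are rates in time for agents who keep receiving signals.

Section 2 describes the game. Section 3 derives finite population bounds for classes of networks. Section 4 gives the rates and the networks that attain them, and Section 5 concludes. Proofs are collected in the supplementary materials.

## 2 The Model

A network $G$ is a directed graph on $n$ agents, and $j\to i$ means that $i$ hears $j$. It is *two-way* if every link is reciprocated. The ball $B_i(t)$ is the set of agents with a path of length at most $t$ to $i$. The state is $\theta\sim N(0,1/\rho)$. Agent $i$ observes $s_i=\theta+z_i$, where the $z_i\sim N(0,1/\bar\rho)$ are independent of each other and of $\theta$.

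In each round $1,2,\dots$, every agent sends all the signals she holds, tagged by owner, to those who hear her. Agent $i$ exits after some round $l_i\ge0$ and announces an estimate $x_i$. From then on she receives nothing, although she still passes on what she already has.

Given the exit rounds, call a path $v_0\to\dots\to v_m$ *open* if $l_{v_j}\ge j$ for all $j<m$. Let $I_i(t)$ be the set of agents with an open path of length at most $t$ to $i$. We identify signals with their owners, so $I_i(t)$ is what $i$ holds if she listens for $t$ rounds. It does not depend on $l_i$. We write $I_i=I_i(l_i)$ and $k_i=|I_i|$. The basic rule of transmission is
$$j\to i\ \text{ and }\ t\le l_j\quad\Longrightarrow\quad I_j(t)\subseteq I_i(t+1).\tag{2.1}$$

Agent $i$ receives the payoff $\bar r^{\,l_i}[\psi-(x_i-\theta)^2]$, or zero if she never exits. Here $\bar r=\lambda/(\lambda+r)$ is the discount per round when rounds arrive at Poisson rate $\lambda$ and the discount rate is $r$.

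**Assumption 1.** The parameters $\rho,\bar\rho,\psi,\varepsilon,\bar\varepsilon$ are positive and fixed, with $\psi(\rho+\bar\rho)>1$ and $\bar\varepsilon<1/2$.

The first inequality is Assumption 2 of Fan, Tong and Zeng (2012). The second is needed only for Example 3.

**Definition 1.** An *equilibrium* is a Nash equilibrium of the game in which agent $i$ may base her decisions on her signal, the messages she has received, and a private randomization device $\omega_i$. It is *scheduled* if every $l_i$ is a constant.

Scheduled equilibria are the pure equilibria of the static game of Fan, Tong and Zeng, with one difference. Those authors cap $l_i$ at the largest distance to $i$. We impose no cap, since a detour around an agent who has exited can be longer than that.

**Lemma 1.** *Under any strategy profile, changing $(s_j,\omega_j)$ for agents $j\notin I_i$ changes neither $l_i$ nor the history of $i$ up to her exit. Given that history, $\theta$ is normal with mean $\bar\rho\sum_{j\in I_i}s_j/(\rho+\bar\rho k_i)$ and precision $\rho+\bar\rho k_i$.*

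In equilibrium $x_i$ is this mean. Exit at round $t$ with $k$ signals is then worth $\bar r^{\,t}[\psi-1/(\rho+\bar\rho k)]$, which is a decreasing function of the *loss*
$$\frac tT+f(k),\qquad T=\frac1{\psi\bar\rho\log(1/\bar r)},\qquad f(k)=-\psi\bar\rho\log\Big(1-\frac1{\psi(\rho+\bar\rho k)}\Big).\tag{2.2}$$
We call $T$ the *patience* and put $L=\log_2T$.

Equilibria exist. Nothing new arrives after round $n-1$, and the exit rules that ignore signal values and stop by round $n$ form a finite game. Its mixed equilibria are equilibria in our sense, because (2.2) does not involve signal values. We do not assume that every network has a scheduled equilibrium.

With $\mu=\rho/\bar\rho$ and $\nu=\mu-1/(\psi\bar\rho)>-1$, we have $f(k)=\int_k^\infty dx/[(x+\mu)(x+\nu)]$. Hence, for some constant $C_0\ge1$ and all $k\ge1$,
$$\frac1{k+\mu}\le f(k)\le\frac1{k+\nu},\qquad \frac1{C_0k}\le f(k)\le\frac{C_0}k,\qquad\frac1{C_0k^2}\le-f'(k)\le\frac{C_0}{k^2}.\tag{2.3}$$
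Two scales emerge. To an agent with at least $m_*=\lceil\sqrt T\rceil+1$ signals, one more signal is not worth one more round. To an agent with at least $T+1$ signals, no amount of information is.

Throughout, $T$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters.

**Definition 2.** For an equilibrium $\sigma$ on $G$, let
$$\delta(G,\sigma)=\mathbb P\big(\#\{i:|x_i-\theta|>\varepsilon\}\ge\bar\varepsilon n\big),\qquad S(G,\sigma)=\frac2{\varepsilon^2\bar\rho}\log\frac1{\delta(G,\sigma)}.$$
We call $S$ the *effective sample size*.

Thus $(\varepsilon,\bar\varepsilon,\delta)$-learning occurs exactly when $\delta\ge\exp(-\varepsilon^2\bar\rho S/2)$. If all agents hold the same $k$ signals and no others, then $S\sim k$ as $k\to\infty$.

## 3 Finite Population Learning in Classes of Networks

We begin with a statistic that can be computed by breadth-first search, without solving the game.

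**Definition 3 (Stall Number).** A ball $B_i(t)$ is *stalled* if $f(|B_i(t)|)-f(|B_i(t+1)|)\le1/T$. The *stall number* $\kappa(G)$ is the size of the smallest stalled ball.

**Proposition 1.** *In every equilibrium on every network, almost surely $k_i\ge\kappa(G)$ for all $i$. If $G$ is strongly connected, then $\kappa(G)\ge\min\{n,\sqrt T-1-\mu\}$.*

An agent who blocks a path also hands over everything she knows. So the first agent to stop with few signals cannot have been blocked, and her ball must be stalled. Markov's inequality, used as in Fan, Tong and Zeng (2012), now gives $\delta\le\bar\varepsilon^{-1}\exp(-\varepsilon^2\bar\rho\kappa(G)/2)$. That is,
$$S(G,\sigma)\ge\kappa(G)-C.\tag{3.1}$$
To go beyond (3.1) we must control how far the agents' data overlap.

**Definition 4 (Audience).** The *$K$-audience* of agent $v$ is $A_v(K)=\{i: v\in I_i,\ k_i\le K\}$.

**Proposition 2.** *Let $\sigma$ be an equilibrium on any network $G$, and let $\kappa=\kappa(G)$. Let $K\ge1$, and let $\eta\in(0,1)$ satisfy $\exp(-\eta^2\varepsilon^2\bar\rho\kappa/2)\le\bar\varepsilon/8$. If almost surely every $K$-audience has at most $M$ members, then*
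$$\delta(G,\sigma)\le\exp\Big(-\frac{(1-\eta)^2\varepsilon^2\bar\rho^2\kappa^2}{2\rho}\Big)+\frac2{\bar\varepsilon}\exp\Big(-\frac{\varepsilon^2\bar\rho K}2\Big)+\exp\Big(-\frac{\bar\varepsilon^2n}{64MK}\Big).\tag{3.2}$$

The three terms describe three ways to fail. The state may be so extreme that the common prior misleads the agents. Many agents with more than $K$ signals may be wrong. Or many agents with fewer signals may be unlucky at once, which is rare when audiences are small relative to the population.

The next result is the core of the paper. For $\sqrt T\le K\le T$, define
$$\Phi(K)=\frac{L^2}4-\Big(\log_2\frac TK\Big)^2=\int_0^{L/2}\log_2\min\Big\{\frac{K^2}T,\frac T{4^x}\Big\}\,dx.\tag{3.3}$$

**Proposition 3.** *Let $G$ be a connected two-way network of any size, and let $\sqrt T\le K\le(1-1/L)T$.*

*(a) In every equilibrium, almost surely $|A_v(K)|\le T^{L+4}$ for all $v$.*

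*(b) In every scheduled equilibrium, $|A_v(K)|\le2^{\Phi(K)+C_1L\log L}$ for all $v$, where $C_1$ is a constant.*

The integral in (3.3) reflects the proof. Follow a signal as it spreads. When it reaches an agent after $h$ steps, she has already heard from everyone to whom she will relay it in the next $h$ steps. Suppose that it branches $D$ ways over that stretch. She then holds about $Dh$ signals, and would not have waited so long unless $D\lesssim T/h^2$. Those signals also arrive at rate $D$, and nearby agents would not stop with $K$ signals unless $D\lesssim K^2/T$. Multiplying over the scales $h=2^x$ gives $2^{\Phi(K)}$. Example 4 shows that this is attained up to a factor $2^{O(L)}$.

When degrees are small relative to the population, the stall number alone gives a rate.

**Corollary 1.** *Let $G$ be connected and two-way with maximum degree $\Delta$. Put $K=(\bar\rho/\rho)\kappa(G)^2$, and suppose that $n\ge\Delta K^{\log_2K+5}$. As $\kappa(G)\to\infty$, every equilibrium has $S\ge(1-o(1))K$. If $G$ is vertex-transitive, some scheduled equilibrium has $S\le(1+o(1))K$.*

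A long cycle has $\kappa\sim\sqrt{2T}$, so its worst equilibrium has $S\sim2(\bar\rho/\rho)T$. A large torus of fixed dimension $d$ has $\kappa\asymp T^{d/(d+1)}$, and its worst equilibrium has $S\asymp T^{2d/(d+1)}$. For a cubic vertex-transitive network of large girth the corresponding orders are $T$ and $T^2$.

## 4 Guaranteed Learning and the Rates

### 4.1 Guaranteed Rates

**Definition 5.** Let $S_\to(n,T)$ be the infimum of $S(G,\sigma)$ over strongly connected networks with $n$ agents and their equilibria. Let $S_\leftrightarrow(n,T)$ be the infimum over connected two-way networks with $n$ agents and their equilibria. Let $S^0_\leftrightarrow(n,T)$ be the latter infimum restricted to scheduled equilibria.

By definition, $S_\to\le S_\leftrightarrow\le S^0_\leftrightarrow$.

**Theorem 1.** *As $n\to\infty$ and $T\to\infty$ at any relative speed,*
$$S_\to(n,T)=(1+o(1))\min\{n,\sqrt T\}.$$

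If one-way links are allowed, a population beyond $\sqrt T$ adds nothing to the leading order of the guarantee. Two-way networks eventually behave differently.

**Theorem 2.** *(a) For each $p\ge1$ there is a constant $C_p$ such that, for large $T$ and $\sqrt T\le n\le T^p$,*
$$\tfrac12\sqrt T\le S_\leftrightarrow(n,T)\le C_p\sqrt T.$$

*(b) As $T\to\infty$, uniformly over $n\ge T^{L+7}$,*
$$S_\leftrightarrow(n,T)=(1+o(1))\min\{1,\bar\rho/\rho\}\,T.\tag{4.1}$$

For scheduled equilibria we can describe all the populations in between.

**Theorem 3.** *As $T\to\infty$, uniformly over $n\ge\sqrt T$,*
$$\log_2S^0_\leftrightarrow(n,T)=L-\sqrt{\Big(\frac{L^2}4-\log_2n\Big)_+}+O\big(\sqrt{L\log L}\big).\tag{4.2}$$
*Moreover, there is a constant $C$ such that (4.1) holds for $S^0_\leftrightarrow$ uniformly over $\log_2n\ge L^2/4+CL\log L$.*

The critical population for scheduled equilibria is therefore $T^{(1/4+o(1))\log_2T}$.

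These results also bear on perfect learning. Consider a society $\{G_n\}$ of strongly connected networks whose patience $T_n$ diverges, however slowly. By Theorem 1, $\delta(G_n,\sigma_n)\to0$ along any sequence of equilibria, with or without hubs. If the networks are two-way and $\log T_n=o(\sqrt{\log n})$, then Theorem 2(b) guarantees the rate
$$\delta_n=\exp\Big(-(1+o(1))\frac{\varepsilon^2\bar\rho}2\min\{1,\bar\rho/\rho\}\,T_n\Big).$$

### 4.2 Least Favorable Networks

Four families of networks, together with the complete graph, attain these rates.

**Example 1 (Royal Family).** A clique of $m_*<n$ agents is heard by everyone. The remaining agents form a one-way line $w_1\to\dots\to w_{n-m_*}$, and the last of them is heard by one member of the clique.

**Example 2 (Celebrities).** Start with any two-way network whose degrees are bounded by a constant. Choose $\lceil T\rceil+1$ agents and link each of them, in both directions, to everyone else.

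**Example 3 (Remote Villages).** Let $d=\lceil Tf(m_*)\rceil$. An *arm* consists of a clique of $m_*$ agents and a path $u_0,u_1,\dots,u_d$, where $u_0$ belongs to the clique. Take $\lfloor(n-1)/(m_*+d)\rfloor$ arms and link the end $u_d$ of each to one central agent. Attach the leftover agents to the center as leaves. All links are two-way.

**Example 4 (Slowly Branching Tree).** Let $\alpha=1/(28C_0^2)$, let $m$ be an integer with $\sqrt{T/\alpha}\le m\le T$, and put
$$y_j=2^{j+2}-4,\qquad D_j=\Big\lfloor\alpha\min\Big\{\frac{m^2}T,\frac T{y_j^2}\Big\}\Big\rfloor,\qquad j=1,\dots,J.$$
Here $J$ is the last index with $y_J\le\sqrt{\alpha T}$. Build a rooted tree of height $y_J+1$ in which agents at depth $y_j$ have $D_j$ children and all other internal agents have one child. Make the root a member of a clique of $m$ agents. Then delete leaves of the tree one at a time until $n$ agents remain in total. All links are two-way.

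**Proposition 4.** *As $T\to\infty$, these networks have scheduled equilibria with the following properties.*

*(a) In Example 1, $S\le(1+o(1))\sqrt T$.*

*(b) In Example 2 with $n\ge T^2$, $S\le(1+o(1))T$. Every equilibrium has this outcome.*

*(c) In Example 3 with $n\ge T^2$, $S\le(1+o(1))(\bar\rho/\rho)T$.*

*(d) For some constant $C_2$, Example 4 can be built whenever $m\le n\le2^{\Phi(m)-C_2L}$, and then $S\le5m$.*

Examples 2 and 3 account for the two terms of the minimum in (4.1). In the first, nearly everyone relies on the same $T$ signals. In the second, about half of the agents rely on $\sqrt T$ local signals, and an extreme state misleads them together. Example 2 also shows that extra links can do harm. Adding celebrities to a cubic network of large girth lowers $S$ from order at least $T^2$ to order at most $T$, in every equilibrium.

In Example 4, each agent waits for the signals of the clique and exits when they arrive. The branchings are so far apart that she never collects enough other signals to leave earlier, and never expects enough to stay longer. A quasi-polynomial population thus comes to depend on $m$ observations.

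## 5 Remarks and Further Research

We have found the learning rates that connectedness guarantees, with and without reciprocity. Reciprocity raises the exponent from order $\sqrt T$ to order $T$, but at polynomial population sizes it gains at most a constant factor. An analysis that first sends $n$ to infinity would miss this.

The lower bounds in Theorems 1 and 2 do not require agents to know the network. Suppose that $G$ is drawn from a common prior on the relevant class, independently of the state and the signals. Let each agent observe any function of $G$, and let each signal be tagged also with its owner's degree. The proofs of these bounds use only two deviations. Each is triggered by an event that the agent observes, and each is profitable on every network in the class. The bounds therefore hold for every network in the support, with $\min\{n,\sqrt T-1-\mu\}$ in place of $\kappa(G)$.

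Two limitations suggest further work. First, the lower bound in (4.2) is proved only for scheduled equilibria. For general equilibria, our results place the base-two logarithm of the critical population between $(1/4-o(1))L^2$ and $(1+o(1))L^2$. The obstacle is that agents who randomize or react to each other need not satisfy the multi-round incentive constraints behind Proposition 3(b). Second, we rely on Gaussian signals, for which the value of waiting does not depend on the realized data. We do not know the corresponding rates for other signal distributions.

## Supplementary Materials

**Proof of Lemma 1.** We claim that for $t\le l_i$, changing coordinates outside $I_i(t)$ preserves the history and the decisions of $i$ through round $t$. This is clear for $t=0$. The message that $j$ sends to $i$ in round $t$ is determined by the history and decisions of $j$ through round $t'=\min\{t-1,l_j\}$. Since $I_j(t')\subseteq I_i(t)$, the claim follows by induction.

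In particular, the event $\{I_i=A\}$ and the history on that event depend only on $(s_j,\omega_j)_{j\in A}$. Given all devices, this event and $(s_j)_{j\in A}$, the state therefore has its ordinary posterior given $(s_j)_{j\in A}$. That posterior is the stated normal law, and it is a function of the history of $i$. ∎

**Proof of Proposition 1.** Write $\kappa=\kappa(G)$. Suppose that the claim fails. Let $t$ be the first round at which some agent $i$ exits with fewer than $\kappa$ signals with positive probability. We work on that event, discarding a null set.

Every path $v_0\to\dots\to v_m=i$ with $m\le t+1$ is open. Otherwise, take the largest $j<m$ with $l_{v_j}<j$. Agent $v_j$ exits before round $t$, so $k_{v_j}\ge\kappa$. Applying (2.1) along the rest of the path gives $I_{v_j}\subseteq I_i(m-1)\subseteq I_i$, which contradicts $k_i<\kappa$.

Hence $I_i(t)=B_i(t)$ and $I_i(t+1)=B_i(t+1)$. The ball $B_i(t)$ has fewer than $\kappa$ members, so it is not stalled. The messages that $i$ receives in round $t+1$ do not depend on her decision at round $t$. She therefore gains by waiting exactly one more round on this event, which she observes. This is a contradiction.

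In a strongly connected network, a ball of size $k<n$ grows by at least one agent at the next radius. If the ball is stalled, then $1/T\ge f(k)-f(k+1)\ge(k+1+\mu)^{-2}$. ∎

**Proof of Proposition 2.** Let $\bar z_i$ be the average of $z_j$ over $I_i$. By Lemma 1,
$$x_i-\theta=\frac{\bar\rho k_i\bar z_i-\rho\theta}{\rho+\bar\rho k_i}.\tag{S.1}$$
By Proposition 1, $|x_i-\theta|\le|\bar z_i|+\rho|\theta|/(\bar\rho\kappa)$. Let $Z=\#\{i:k_i\le K,\ |\bar z_i|>\eta\varepsilon\}$. If at least $\bar\varepsilon n$ agents err, then one of the following occurs:

1. $|\theta|>(1-\eta)\varepsilon\bar\rho\kappa/\rho$;
2. at least $\bar\varepsilon n/2$ agents with $k_i>K$ err;
3. $Z\ge\bar\varepsilon n/2$.

The bound $\mathbb P(|N(0,1)|>x)\le e^{-x^2/2}$ gives the first term of (3.2). Together with Lemma 1 and Markov's inequality, it gives the second.

For the third term, condition on $\theta$. The event $\{I_i=A\}$ depends only on the coordinates in $A$, so for every real $\xi$,
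$$\mathbb E_\theta\exp\big(\bar\rho k_i(\xi\bar z_i-\xi^2/2)\big)=\sum_A\mathbb P_{\theta+\xi}(I_i=A)\le1.$$
Taking $\xi=\pm\eta\varepsilon$ and using $k_i\ge\kappa$, we get $\mathbb P_\theta(|\bar z_i|>\eta\varepsilon)\le2\exp(-\eta^2\varepsilon^2\bar\rho\kappa/2)$ for almost every $\theta$. Hence $\mathbb E_\theta Z\le\bar\varepsilon n/4$.

We now use the exponential Efron–Stein inequality (Boucheron, Lugosi and Massart, 2003, Corollary 3). Let $Z$ be a function of independent variables $X=(X_1,\dots,X_n)$, and let $Z^{(v)}$ be its value when $X_v$ is replaced by an independent copy. If $\sum_v\mathbb E[(Z-Z^{(v)})_+^2\mid X]\le V$ almost surely, then $\mathbb P(Z\ge\mathbb EZ+t)\le e^{-t^2/(4V)}$ for $t>0$.

Take $X_v=(z_v,\omega_v)$. By Lemma 1, an agent counted in $Z$ is still counted in $Z^{(v)}$ unless she belongs to $A_v(K)$. Therefore
$$\sum_v(Z-Z^{(v)})_+^2\le M\sum_v|A_v(K)|=M\sum_{i:\,k_i\le K}k_i\le MKn.$$
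The choice $t=\bar\varepsilon n/4$ gives the third term. ∎

We next describe how a signal reaches its audience. Fix any exit rounds on a connected two-way network, a number $K\ge2$, and an agent $v$ with $A_v(K)\neq\emptyset$. Let $d(u)$ be the length of a shortest open path from $v$ to $u$. For $0<d(u)<\infty$, choose as the parent of $u$ her predecessor on such a path; this parent has depth $d(u)-1$. Let $\mathcal T$ be the tree rooted at $v$ that consists of the members of $A_v(K)$ and their ancestors.

**Lemma 2.** *Every $u\in\mathcal T$ satisfies $l_u\ge d(u)$ and $|I_u(d(u))|\le K$. For $t\le d(u)$, the set $I_u(t)$ contains all ancestors and descendants of $u$ within $t$ generations. The number of agents at depth $h\ge1$ is at most $\deg(v)K^{\lceil\log_2h\rceil}$, and*
$$|A_v(K)|\le\deg(v)\,K^{\log_2K+2}.\tag{S.2}$$

**Proof of Lemma 2.** Members of the audience receive $s_v$ and their ancestors relay it, so $l_u\ge d(u)$. If $i\in A_v(K)$ equals $u$ or descends from $u$, then (2.1) gives $I_u(d(u))\subseteq I_i(d(i))\subseteq I_i$. Hence $|I_u(d(u))|\le K$.

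A downward path in $\mathcal T$ is open, because its $j$th vertex has depth at least $j$. An upward path to $u$ of length at most $d(u)$ exists because links are two-way. It is open because its vertices all have depth at least $d(u)$. This proves the second assertion.

It follows that depths are at most $K-1$. It also follows that an agent at depth $\lceil h/2\rceil$ has at most $K$ descendants at depth $h\ge2$. At most $\deg(v)$ agents have depth one, so the bound for depth $h$ follows by repeated halving. Summing over depths gives (S.2). ∎

**Proof of Proposition 3(a).** We show that, almost surely,
$$\deg(v)\ge T^2\quad\Longrightarrow\quad A_v(K)=\emptyset.\tag{S.3}$$
Suppose not. Let $t$ be the first round at which, with positive probability, some agent $i$ exits holding at most $K$ signals, one of which belongs to an agent $v$ of degree at least $T^2$. On that event, take an open path $v=v_0\to\dots\to v_m=i$ with $m\le t$.

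If $l_{v_j}=j$ for some $j<m$, then $v\in I_{v_j}\subseteq I_i$ by (2.1). By the choice of $t$, this has probability zero. So $l_{v_j}\ge j+1$ for all $j<m$, and (2.1) gives $I_v(1)\subseteq I_i(t+1)$. The set $I_v(1)$ contains all neighbors of $v$. One more round therefore lowers the term $f$ in the loss of $i$ by at least
$$f(K)-f(T^2)\ge\frac1{T-T/L+\mu}-\frac{C_0}{T^2}>\frac1T.$$
She gains by waiting, a contradiction. Now (S.2) and (S.3) give $|A_v(K)|\le T^{L+4}$. ∎

**Proof of Proposition 3(b).** Fix $v$ with a nonempty audience, and let $\mathcal T$ be its tree. By (S.3), $\deg(v)<T^2$. Put $g=K^2/T\ge1$. In a scheduled equilibrium, the loss of agent $u$ is
$$V_u=\frac{l_u}T+f(k_u)=\min_{t\ge0}\Big\{\frac tT+f(|I_u(t)|)\Big\}.\tag{S.4}$$
If $u$ and $w$ are neighbors, then $I_w\subseteq I_u(l_w+1)$, and so
$$V_u\le V_w+1/T.\tag{S.5}$$
We proceed in five steps.

*Step 1: an agent who waits long has few signals.* Let $u\in\mathcal T$ and $t<d(u)$. Since $l_u\ge d(u)$, (S.4) gives $(d(u)-t)/T\le f(|I_u(t)|)$. Hence
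$$|I_u(t)|\le\frac{C_0T}{d(u)-t}.\tag{S.6}$$
By Lemma 2, $|I_u(t)|\ge t+1$. Taking $t=\lfloor d(u)/2\rfloor$ shows that $\mathcal T$ has height at most $C\sqrt T$.

*Step 2: few signals travel closely behind $s_v$.* Let $a(u)=l_u-d(u)\ge0$ be the time that $u$ stays after receiving $s_v$. Put $\Lambda=\lfloor Tf(K)/2\rfloor$. Let $b(u)$ be the minimum of $\Lambda$ and the values of $a$ on the tree path from $v$ to $u$, endpoints included. Define
$$P_u=I_u\big(d(u)+b(u)\big),$$
so that $I_u(d(u))\subseteq P_u\subseteq I_u$. Call $u$ a *record* if $a(u)=b(u)$. At a record, $P_u=I_u$. Going down the tree, $b$ can fall only at a record.

Let $w$ be a child of $u$. By (2.1), $P_u\subseteq I_w(d(w)+b(u))$. If $b(w)=b(u)$, this says that $P_u\subseteq P_w$. Otherwise $w$ is a record, and she could obtain $P_u$ by staying $b(u)-b(w)$ more rounds. In both cases,
$$f(|P_w|)\le f(|P_u|)+\frac{b(u)-b(w)}T.$$
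Sum this from any $u\in\mathcal T$ down to a member $i$ of the audience. We get $f(K)\le f(|P_i|)\le f(|P_u|)+\Lambda/T$. Thus $f(|P_u|)\ge f(K)/2$, and by (2.3),
$$|P_u|\le2C_0^2K\qquad\text{for all }u\in\mathcal T.\tag{S.7}$$

*Step 3: after a record, new signals accumulate at rate at most $Cg$.* Suppose that $w$ has a record among her strict ancestors. Let $u$ be the last such record, and let $p$ be the parent of $w$. The function $b$ equals $a(u)$ from $u$ to $p$, so $P_u\subseteq P_p$. Also $b(w)\le a(u)$, and (2.1) applies to the link from $w$ back to $p$. Hence
$$P_u\cup P_w\subseteq I_p\big(d(p)+a(u)+2\big).$$
Using (S.5) along the path from $u$ to $p$, and then (S.4) for $p$, we obtain
$$\frac{d(u)+a(u)}T+f(|P_u|)=V_u\le\frac{d(p)-d(u)}T+\frac{d(p)+a(u)+2}T+f(|P_u\cup P_w|).$$
That is, $f(|P_u|)-f(|P_u\cup P_w|)\le2(d(w)-d(u))/T$. By (S.7) and (2.3), the left side is at least $c|P_w\setminus P_u|/K^2$. Therefore $|P_w\setminus P_u|\le Cg\,(d(w)-d(u))$.

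Now let $u_0$ be the first record on the path from $v$ to $w$, if there is one. Summing over successive records gives
$$|P_w\setminus P_{u_0}|\le Cg\,d(w).\tag{S.8}$$

*Step 4: removing the dependence on the first record.* Let $U$ be the union of the sets $P_u$ over $u\in P_v\cap\mathcal T$. It contains $P_v$, and $|U|\le CK^2$ by (S.7). We claim that
$$|I_w(d(w))\setminus U|\le Cg\,d(w)\qquad\text{whenever }w\in\mathcal T\text{ and }d(w)\le\Lambda/2.\tag{S.9}$$
If $v$ is a record, this follows from (S.8). Otherwise $P_v=I_v(\Lambda)$. Every agent who precedes the first record on the path from $v$ to $w$ has $a>\Lambda$, and so exits after round $\Lambda$.

If the first record $u_0$ exists, then (2.1), applied up the path, gives $u_0\in I_v(d(u_0))\subseteq P_v$. Hence $P_{u_0}\subseteq U$, and (S.8) applies. If the path has no record, the same reasoning gives $I_w(d(w))\subseteq I_v(2d(w))\subseteq P_v$. This proves (S.9).

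*Step 5: counting.* Fix a depth $H$ that occurs in $\mathcal T$. For $h\le H$, let $n_h$ count the agents at depth $h$ who lie on a path from $v$ to depth $H$. This sequence is nondecreasing.

Let $m\ge L$ be an integer with $2m\le H$. Put $q=\lfloor m/L\rfloor\ge m/(2L)$ and $m'=2m-2q$. At least $qn_{m'}$ agents are counted at depths $m',\dots,2m-q$. By Lemma 2, each of them lies in $I_u(m-q)$ for one of the $n_m$ agents $u$ counted at depth $m$. So (S.6) and (S.9) give
$$qn_{m'}\le\frac{C_0T}q\,n_m,\qquad\text{and}\qquad qn_{m'}\le|U|+Cgm\,n_m\ \text{ if }m\le\Lambda/2.$$
If $m>\Lambda/2$, then $2m\ge\Lambda+1\ge Tf(K)/2$, so that $T/m^2\le Cg$. Moreover, $\min\{g,T/m^2\}\ge c$ by Step 1. Writing $N_h=n_h+|U|$, we conclude in all cases that
$$N_{m'}\le CL^2\min\{g,T/m^2\}\,N_m.\tag{S.10}$$

Let $m_0=\lceil L\rceil$. By Lemma 2, $N_h\le2^{O(L\log L)}$ for $h\le2m_0$. This suffices when $H<2m_0$, since $\Phi(K)\ge0$. Otherwise set $m_{j+1}=m_j'$, and stop at the first index $j_*$ with $2m_{j_*}>H$.

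Since $m_{j+1}\ge2(1-1/L)m_j$ and $m_0\ge4$, we have $m_j\ge2^j$ as long as $j\le L$. Because $H\le C\sqrt T$, it follows that $j_*\le L/2+C$. Lemma 2 gives $n_H\le Kn_{m_{j_*}}$. Iterating (S.10) and comparing the sum with the integral in (3.3), we get
$$\log_2n_H\le\sum_{j<j_*}\log_2\min\{g,T4^{-j}\}+O(L\log L)\le\Phi(K)+O(L\log L).$$
Summing over the at most $C\sqrt T$ values of $H$ completes the proof. ∎

The upper bounds on $S$ all come from the following lemma.

**Lemma 3.** *Fix $\beta>\bar\varepsilon$. Consider a scheduled equilibrium and a group of at least $\beta n$ agents, and let $m\to\infty$.*

*(a) Suppose that every member of the group holds a common set $R$ of $m$ signals, and at most $\gamma m$ signals in all, where $1\le\gamma\le2$. Then $S\le(\gamma^2+o(1))m$.*

*(b) Suppose that every member holds $m$ or $m+1$ signals. Then $S\le(1+o(1))(\bar\rho/\rho)m^2$.*

**Proof of Lemma 3.** Fix $\eta>0$. In (a), condition on $\theta$ and $(z_j)_{j\in R}$, and consider the event
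$$E=\Big\{\theta\le0,\ \frac1m\sum_{j\in R}z_j\ge\gamma(\varepsilon+\eta)\Big\}.$$
In (b), condition on $\theta$, and consider $E=\{-\rho\theta\ge(\varepsilon+\eta)(\rho+\bar\rho(m+1))\}$.

By (S.1), on $E$ the error $x_i-\theta$ of each member is conditionally normal, with mean at least $\varepsilon+\eta-o(1)$ and variance at most $1/(\bar\rho m)$. She is therefore correct with conditional probability $o(1)$. By Markov's inequality, at least $\bar\varepsilon n$ members err with conditional probability $1-o(1)$. Hence $\delta\ge\mathbb P(E)/2$ for large $m$.

The quantity $-\log\mathbb P(E)$ is asymptotic to $\bar\rho\gamma^2(\varepsilon+\eta)^2m/2$ in (a), and to $\bar\rho^2(\varepsilon+\eta)^2m^2/(2\rho)$ in (b). Now let $\eta\to0$. ∎

**Proof of Corollary 1.** By (S.2), we may take $M=\Delta K^{\log_2K+2}$, so that $n/(MK)\ge K^2$. Proposition 2 with $\eta=\kappa(G)^{-1/4}$ gives the lower bound.

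If $G$ is vertex-transitive, let all agents exit at the first radius $t_*$ at which the balls are stalled. Then $I_i(t)=B_i(\min\{t,t_*+1\})$. The loss decreases up to round $t_*$ and is no smaller afterwards. So this is an equilibrium in which $k_i=\kappa(G)$ for all $i$, and Lemma 3(b) applies. ∎

**Proof of Proposition 4.** We repeatedly use the two scales noted after (2.3). We also use the fact that, for large $T$, exit at round $0$ is worse than exit at round $1$ with at least two signals.

*(a)* Let the members of the clique exit at round $1$. Whatever the others do, a member would receive at most one new signal in each later round, so this is optimal.

Agent $w_j$ receives the signals of the clique in round $1$ and holds that of $w_{n-m_*}$ by round $2$. Otherwise she receives only signals of her predecessors, at most one per round. Her problem depends only on the exit rounds of those predecessors. So $w_1,w_2,\dots$ can choose best responses in turn, and each best response is round $1$ or round $2$. Every agent then holds the signals of the clique and at most four others. Apply Lemma 3(a).

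*(b)* After round $1$, everyone holds the signals of all $\lceil T\rceil+1$ celebrities. Exit at round $1$ is therefore strictly optimal, whatever the others do. The other agents hold only a bounded number of further signals. Apply Lemma 3(a).

*(c)* Write $m=m_*$, and note that $d\sim m\sim\sqrt T$. The center has more than $T+1$ neighbors. Let the center and the clique members other than $u_0$ exit at round $1$, and let the leaves exit at round $2$. The only signals that can then reach an arm are its own and those that the center holds after round $1$. Let $Q$ be their number. For $0\le y\le d/2$, put
$$W(y)=\frac{y+1}T+f(m+2y+1),\qquad \widetilde W(y)=\frac{d-y+2}T+f(Q).$$
The choice of $d$ gives $W(0)\le\widetilde W(0)$. For $y=\xi\sqrt T$, uniformly in this range,
$$\sqrt T\,\big(W(y)-\widetilde W(y)\big)=\frac{4\xi^2}{1+2\xi}+o(1).$$
So the largest integer $y_*\le d/2$ with $W(y_*)\le\widetilde W(y_*)$ is $o(\sqrt T)$.

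For $y\le y_*$, let $u_y$ exit at round $y+1$. She holds the signals of the clique and of $u_1,\dots,u_{2y+1}$, so her loss is $W(y)$. For $y>y_*$, let $u_y$ exit at round $d-y+2$, when the signals collected by the center arrive. Her loss is at most $(d-y+3)/T$, and it equals $\widetilde W(y)$ if $y\le d/2$. All these losses are at most $(1+o(1))/\sqrt T$. Consider a deviation by $u_y$ to round $t$.

- If $t\le y$ and $t<d-y+2$, she holds at most $2t+1$ signals. Her loss is at least $t/T+1/(2t+1+\mu)\ge(\sqrt2-o(1))/\sqrt T$.
- If $y+1\le t<d-y+2$, then $y\le d/2$ and she holds at most $m+y+t$ signals. Since $m=m_*$, her loss is at least $W(y)$. For $y>y_*$ this exceeds $\widetilde W(y)$.
- Let $t\ge d-y+2$. For $y>y_*$, further waiting is useless, since she already holds more than $T+1$ signals. For $y=y_*$, her loss is at least $\widetilde W(y_*)\ge W(y_*)$. For $y<y_*$, agent $u_{y_*}$ blocks the signals collected by the center, so the bound in the previous case still applies.

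No deviation pays. The other clique members could gain only one more signal. The center and the leaves exit as soon as they hold more than $T+1$ signals, and before that they hold at most two. So the profile is an equilibrium.

The cliques contain a fraction $1/2-o(1)$ of the agents, and each of their members holds $m$ or $m+1$ signals. Since $\bar\varepsilon<1/2$, Lemma 3(b) applies.

*(d)* Put $g=m^2/T$. Each $D_j$ is at least $1$, and hence at least $(\alpha/32)\min\{g,T4^{-j}\}$. Also $J=L/2-O(1)$. By (3.3), the full tree has $\prod_jD_j\ge2^{\Phi(m)-C_2L}$ leaves, so the network can be built.

Let the clique exit at round $1$, and let each tree agent at depth $h$ exit at round $h+1$. This is exactly when she receives the signals of the non-root members of the clique. Those members could gain at most one signal by waiting, so their choice is optimal.

Fix a tree agent $u$ at depth $h$. Call the agents at the depths $y_j$ *junctions*. A signal from a descendant of $u$ must pass through a child of $u$, who exits at round $h+2$. It therefore comes from depth at most $2h+3$. A signal from a tree agent who is neither an ancestor nor a descendant must turn at a junction above $u$. If that junction has depth $y_j$, the signal comes from at most $y_j+1$ levels below it.

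Consequently, the tree signals that can ever reach $u$ are of two kinds.

- At most $2h+4$ come from the path from the root to $u$ and its unbranched continuation.
- The rest come from at most $y_j+3$ levels below a junction at depth $y_j$ on that path or its continuation. Since $y_{j+1}=2y_j+4$, there are at most $D_j(y_j+3)$ of them for each $j$. They cannot reach $u$ before round $|h-y_j|+1$.

Suppose that $u$ exits $\tau$ rounds early, where $1\le\tau\le h+1$. She then holds only tree signals, and junction $j$ contributes only if $y_j\ge\tau$. The number of signals she holds is at most
$$2h+4+2\alpha\sum_{j:\,y_j\ge\tau}\min\{gy_j,T/y_j\}\le14\alpha\min\{m,T/\tau\}.\tag{S.11}$$
Here the sum is at most $4\min\{m,T/\tau\}$, because $y_{j+1}\ge2y_j$ and $\sqrt{gT}=m$. We also used $2h+4\le3\sqrt{\alpha T}$, $\sqrt{\alpha T}\le\alpha m$ and $\tau\le2\sqrt{\alpha T}$. By (2.3) and the choice of $\alpha$, the term $f$ in her loss is then at least
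$$2C_0\max\{1/m,\tau/T\}\ge f(m)+\tau/T.$$
So early exit does not pay.

Suppose instead that $u$ exits late. Nothing more arrives from above. From below she can add only signals from depths $2h+2$ and $2h+3$. At most one junction depth lies in $[h,2h+2]$, so there are at most $2\alpha g$ such signals. They lower $f$ by at most $2\alpha gC_0/m^2<1/T$. So late exit does not pay either.

Finally, the left side of (S.11) with $\tau=1$ bounds the number of all tree signals that can reach $u$, and it is at most $m$. Thus every agent holds the $m$ signals of the clique and at most $2m$ signals in all. Lemma 3(a) gives $S\le5m$ for large $T$. ∎

**Proof of Theorem 1.** The lower bound follows from (3.1) and Proposition 1. For $n>m_*$, the upper bound is Proposition 4(a). For $n\le m_*$, take the complete graph. All agents exit at round $1$ with all $n$ signals, and Lemma 3(a) gives $S\le(1+o(1))n$. ∎

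**Proof of Theorems 2 and 3.** We first prove that for $n\ge\sqrt T$,
$$S^0_\leftrightarrow(n,T)\le C\,T\,2^{-\zeta},\qquad\zeta=\sqrt{(L^2/4-\log_2n-C_2L)_+}.\tag{S.12}$$
If $\zeta<1$, then $n\ge T^2$ and Proposition 4(b) suffices. Otherwise let $m=\lceil\max\{\sqrt{T/\alpha},\,T2^{-\zeta}\}\rceil$. Then $m\le T$, and $m\le CT2^{-\zeta}$ because $\zeta\le L/2$. Also $\Phi(m)\ge L^2/4-\zeta^2=\log_2n+C_2L$. If $n\ge m$, Proposition 4(d) gives $S\le5m$. If $n<m$, the complete graph gives $S\le2m$. This proves (S.12).

For $n\le T^p$ we have $\zeta\ge L/2-2(p+C_2)$, so (S.12) gives the upper bound in Theorem 2(a). The lower bound there follows from Theorem 1.

Next, Proposition 4(b) and (c) show that for $n\ge T^2$,
$$S_\leftrightarrow\le S^0_\leftrightarrow\le(1+o(1))\min\{1,\bar\rho/\rho\}\,T.$$
For the converse, apply Proposition 2 with $K=(1-1/L)T$ and $\eta=1/L$. Its condition on $\eta$ holds because $\kappa(G)\ge\sqrt T-1-\mu$. If $n\ge MT^3$, the last term of (3.2) is at most $e^{-cT^2}$, and so
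$$S(G,\sigma)\ge(1-o(1))\min\{1,\bar\rho/\rho\}\,T.$$
By Proposition 3(a), we can ensure $n\ge MT^3$ in every equilibrium when $n\ge T^{L+7}$. By Proposition 3(b), we can ensure it in every scheduled equilibrium when $\log_2n\ge L^2/4+(C_1+3)L\log L$. This proves Theorem 2(b) and the second assertion of Theorem 3.

It remains to prove the lower bound in (4.2). Put
$$\zeta'=\sqrt{\big(L^2/4-\log_2n+(C_1+3)L\log L\big)_+},\qquad K=T\,2^{-\zeta'-1}.$$
If $K<\sqrt T$, Theorem 1 gives $S^0_\leftrightarrow\ge K/2$. Otherwise Proposition 3(b) applies, with
$$\log_2M\le L^2/4-\zeta'^2+C_1L\log L\le\log_2n-3L.$$
Proposition 2 with $\eta=1/2$ then gives $S^0_\leftrightarrow\ge cK$, since $\kappa(G)^2\ge T/2\ge K$. Together with (S.12), this shows that
$$L-\zeta'-C\le\log_2S^0_\leftrightarrow(n,T)\le L-\zeta+C.$$
Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, both $\zeta$ and $\zeta'$ are within $O(\sqrt{L\log L})$ of $\sqrt{(L^2/4-\log_2n)_+}$. This proves (4.2). ∎
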